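# Importance Weighted Transfer When Only the Source Task Is Covered

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the transfer of $N$ samples from a source MDP to a target MDP by importance weighting. The guarantee of Tirinzoni et al. (2018) for Importance Weighted Fitted Q-Iteration (IWFQI) depends on an average moment of the weights and on concentrability coefficients of the *target*. We determine what happens when only the *source* is assumed to be covered by the data. We work with exact weights, known rewards, a hypothesis space closed under the target Bellman operator, and horizon $H=1/(1-\gamma)\ge2$.

Under ordinary concentrability of the source, weights of bounded variance give a minimax error of order $H(\log N)^{-\log_2(1/\gamma)}$, and no higher moment restores a polynomial rate. If every source transition has density at most $C$ with respect to the sampling distribution, the second moment is critical. Variance $D$ then gives $\min\{H,H^{\lfloor CD\rfloor+2}N^{-1/4}\}$ whenever $CD$ is not an integer, so the variance enters the *exponent* of the horizon. Any moment of order between one and two gives a logarithmic rate, and a bounded Kullback–Leibler divergence gives $H\gamma^{\log^*N}$.

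The lower bounds need a coverage constant of at least 14 and hold for all algorithms, on MDPs with $O(\log\log N)$ states. On problems of the same size, the value estimate of IWFQI attains them up to factors independent of $N$ and $H$.

## 1. Introduction

Transfer in reinforcement learning (RL) uses experience from a source task to solve a target task in which experience is expensive. This work concerns the transfer of single transitions into a batch algorithm, for instance from a simulator to the system that it imitates.

Early methods chose which source samples to keep (Lazaric et al., 2008) or required the tasks to share their dynamics (Laroche & Barlier, 2017). Tirinzoni et al. (2018) proposed IWFQI, which keeps every sample and weights it by the ratio $w$ of the target and source transition probabilities. They analyzed it with one source and no target samples, and obtained an estimation error of order $N^{-3/16}$, up to logarithms. The discrepancy between the tasks appears in their bound as a multiplicative factor, through the second moment of $w$ averaged over the sampling distribution.

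Their bound also contains two concentrability coefficients, $C_{\rm VI}$ and $C_{\rm AE}$. Both describe the dynamics of the target, which is the task that has never been observed. A designer can arrange for the data to cover a simulator, and the moment of $w$ already says that the two tasks are close. It is therefore natural to try to improve the bound by replacing the coefficients of the target with those of the source.

We determine how far this improvement can go. The table gives the minimax error under the assumptions of Section 2. The source coverage constant is $C\ge14$, and factors that depend only on $C$, $D$ and $\alpha$ are omitted.

| Source coverage | Assumption on the weights | Minimax error |
|---|---|---|
| ordinary | $\mathbb E\lvert w-1\rvert^\alpha\le D$, any $\alpha>1$ | $H(\log N)^{-\log\gamma/\log(1-1/\alpha)}$ |
| uniform | $\mathbb E(w-1)^2\le D$, $CD$ not an integer | $\min\{H,\ H^{\lfloor CD\rfloor+2}N^{-1/4}\}$ |
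| uniform | $\mathbb E\lvert w-1\rvert^\alpha\le D$, $1<\alpha<2$ | $H(\log N)^{-\log\gamma/\log(\alpha-1)}$ |
| either | $\mathbb E[w\log w]\le D$ | $H\gamma^{\log^*N}$ |

The first row shows that the direct replacement fails. The second shows that it succeeds under stronger coverage of the source, but that each unit of $CD$ multiplies the sample size by $H^4$. The last two rows show that the second moment cannot then be weakened. For a small fixed relative accuracy, the first and third rows require doubly exponentially many samples in $H$. The last requires a tower of exponentials of height $\Theta(H)$.

## 2. Preliminaries

**Notation.** For a measure $\nu$, we write $\nu(h)=\int h\,d\nu$. The norm $\|\cdot\|$ is that of $L^2(\mu)$, where $\mu$ is the sampling distribution. The iterated logarithm $\log^*y$ is the number of logarithms needed to bring $y$ to at most one. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $C$, $D$ and $\alpha$.

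**Markov decision processes.** The tasks share a measurable state space $\mathcal S$, a finite action set $\mathcal A$ and a discount factor $\gamma\in[1/2,1)$. Let $\mathcal X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. The target has kernel $P$, known reward $R:\mathcal X\to[0,1]$, optimal Bellman operator $L^*$ and optimal action-value function $Q^*$. The source has kernel $P_S$. For a policy $\pi$, $P^\pi$ and $P_S^\pi$ are the induced kernels on $\mathcal X$.

**Transfer settings.** The learner receives $N$ independent pairs $x_i\sim\mu$, $s_i'\sim P_S(\cdot|x_i)$. We assume $P(\cdot|x)\ll P_S(\cdot|x)$, and the learner knows the exact weight function $w(x,\cdot)=dP(\cdot|x)/dP_S(\cdot|x)$. Moments of $w$ are taken under the law of one sample.

The evaluation distribution satisfies $\rho\le C\mu$. By the *error* of a learner we mean either $\rho(|\widehat Q-Q^*|)$ for an estimate $\widehat Q$, or $\rho(Q^*-Q^{\widehat\pi})$ for a possibly non-stationary policy $\widehat\pi$. All our bounds hold for both.

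**Coverage of the source.** We use one of two standard conditions, imposed on the source only. The second implies the first, and both imply $|\mathcal A|\le C$.

- *Ordinary coverage:* $\mu P_S^{\pi_1}\cdots P_S^{\pi_t}\le C\mu$ for all $t\ge1$ and all policies.
- *Uniform coverage:* $P_S^\pi(\cdot|x)\le C\mu$ for all $x$ and $\pi$.

**Approximate solution.** Let $\mathcal F$ be a class of functions $\mathcal X\to[0,H]$ with $L^*\mathcal F\subseteq\mathcal F$. We assume that, for some $d\ge1$, it has an $\epsilon H$-cover of size at most $(e/\epsilon)^d$ in $L^2(\nu)$ for every probability measure $\nu$ and every $\epsilon\in(0,1]$. This holds with $d$ proportional to the pseudo-dimension (Haussler, 1995), and with $d=|\mathcal X|$ for the tabular class. We make the usual assumptions that suprema are measurable and minimizers exist.

Starting from $Q_0\in\mathcal F$, IWFQI with known rewards computes
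$$Q_{k+1}\in\arg\min_{f\in\mathcal F}\sum_{i=1}^N w(x_i,s'_i)\Big(f(x_i)-R(x_i)-\gamma\max_aQ_k(s_i',a)\Big)^2 .$$
After $K$ iterations, its estimate is $Q_K$. Let $\pi_k$ be greedy for $Q_k$. Following Scherrer & Lesner (2012), we take as its policy the one that plays $\pi_{K-1},\dots,\pi_0$ at times $1,\dots,K$, and a fixed policy afterwards.

## 3. From Source Coverage to Target Coverage

Throughout, $\nu_t=\rho P^{\pi_1}\cdots P^{\pi_t}$ is the distribution of the target at time $t$ under an arbitrary sequence of policies. We ask how quickly it can concentrate on sets that are rare under $\mu$. The proofs are in Appendix A.

We call *critical* the regime in which coverage is uniform and $\mathbb E(w-1)^2\le D$.

**Theorem 1.** *In the critical regime, let $j=\lfloor CD\rfloor$. For all $t\ge0$ and $h\ge0$,*
$$\nu_t(h)\le\frac{C}{1-\sqrt{CD-j}}\binom{t+j}{j}\,\|h\| .$$
*If coverage is uniform and $\mathbb E|w-1|^\alpha\le D$ for some $\alpha>2$, then $\nu_t(h)\lesssim\|h\|$.*

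One might expect the variance to compound geometrically over time. It instead sets the degree of a polynomial.

The remaining cases are the *slow regimes*. Each has an associated function $g$ on $[0,\infty)$.

- **(S1)** Ordinary coverage and $\mathbb E|w-1|^\alpha\le D$ with $\alpha>1$. Here $g(u)=ru$ with $r=1-1/\alpha$.
- **(S2)** Uniform coverage and $\mathbb E|w-1|^\alpha\le D$ with $1<\alpha<2$. Here $g(u)=ru$ with $r=\alpha-1$.
- **(S3)** Either coverage condition and $\mathbb E[w\log w]\le D$. Here $g(u)=\log(1+u/2)$ and $r=1/2$.

Set $g=0$ on negative numbers. In every case $g$ is nondecreasing and $r$-Lipschitz, with $r<1$. Writing $g^{(t)}$ for the $t$-th iterate, define for $y\ge1$
$$\tau(y)=\min\{t\ge0:\ g^{(t)}(\log y)\le1\}.$$
For $y\ge3$ we have
$$\tau(y)=\frac{\log\log y}{\log(1/r)}+O(1)\ \text{ in (S1) and (S2)},\qquad \tau(y)=\log^*y+O(1)\ \text{ in (S3)}.\tag{1}$$

**Theorem 2.** *In a slow regime, let $y\ge1$, and let $h:\mathcal X\to[0,1]$ satisfy $\|h\|^2\le1/y$. Then $\nu_t(h)\lesssim4^{\,t-\tau(y)}$ for all $t<\tau(y)$.*

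Thus the target needs about $\tau(y)$ steps to reach a set of $\mu$-measure $1/y$ with constant probability.

## 4. Theoretical Analysis

These estimates give guarantees for IWFQI that contain no concentrability coefficient of the target. The proof is in Appendix B.

**Theorem 3.** *Let $N\ge3d$. The expected error of IWFQI is at most $2H\gamma^K$ plus:*

1. *$O\big(H^{\lfloor CD\rfloor+2}(d/N)^{1/4}\big)$ in the critical regime;*
2. *$O\big(H^2(d/N)^{1/4}\big)$ under uniform coverage, if $\mathbb E|w-1|^\alpha\le D$ with $\alpha>2$;*
3. *$O\big(H\gamma^{\tau(N/d)}\big)$ in a slow regime.*

The algorithm does not clip the weights and does not need to know the regime. The exponent $1/4$ comes from a standard empirical process bound. The new ingredient is the control of the propagated errors by Theorems 1 and 2.

## 5. Lower Bounds

We now show that parts 1 and 3 reflect the problem and not the algorithm. In both theorems the learner is given $\mu$, $\rho$, $R$ and the whole function $w$, and $\mathcal F$ is the tabular class. The proofs are in Appendix C.

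**Theorem 4.** *Let $C\ge14$ and $D>0$, suppose that $CD$ is not an integer, and let $j=\lfloor CD\rfloor$. For every $\gamma\in[1/2,1)$ and $N\ge1$, there are two problems in the critical regime, with $j+7$ states and two actions, such that every learner has expected error*
$$\gtrsim\min\{H,\ H^{j+2}N^{-1/4}\}$$
*on one of them.*

**Theorem 5.** *Fix a slow regime, $C\ge14$ and $D>0$. For every $\gamma\in[1/2,1)$ and $N\ge3$, there are two problems in that regime, with $\tau(N)+6$ states and two actions, such that every learner has expected error*
$$\gtrsim H\gamma^{\tau(N)}$$
*on one of them. In (S3) the problems have uniform coverage.*

In Theorem 4 we have $d=O(1)$. In Theorem 5 we have $d=O(1+\log\log N)$, so $\tau(N/d)=\tau(N)-O(1)$. Both theorems therefore match Theorem 3, and (1) gives the table of Section 1.

The mechanism behind Theorem 4 is the following. Consider a rare state at which the target can wait, while the source leaves at once. This costs about $1/C$ in variance, however rare the state is. Waiting for $H$ steps lets the target take a transition whose probability is of order $1/H$. Such a transition can enter a state $H^2$ times rarer at a small constant cost. A budget $D$ pays for $\lfloor CD\rfloor$ waiting states, and their effects multiply.

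In Theorem 5, the source also satisfies both kinds of concentrability used by Tirinzoni et al. (2018). Its multi-step densities from $\rho$, which enter $C_{\rm VI}$, are at most $C^2$. Its one-step coefficient satisfies $C_{\rm AE}^2\le C+1$. Hence no algorithm has a polynomial rate in terms of these source quantities and any fixed moment of the weights.

## 6. Related Work

The closest work is Tirinzoni et al. (2018), from which we take the algorithm and the sampling model. Their analysis builds on Cortes et al. (2010). In supervised learning, any moment of order above one gives a polynomial rate (Cortes et al., 2019). Theorem 5 shows that this does not carry over to RL when only the source is covered.

Chai et al. (2025) and Chen et al. (2026) also correct source samples by transition ratios, in offline and online RL respectively, and account for the error in estimating the ratios. Qu et al. (2024) and Wu et al. (2026) prove lower bounds for combining shifted source data with interaction in the target. Our obstacle is different, since it persists when the ratio is known exactly. To our knowledge, minimax rates under source coverage and average moments of the weights have not appeared before.

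The two coverage conditions go back to Munos (2003) and Munos & Szepesvári (2008). The uniform one is also used by Xie & Jiang (2021), and is often called pushforward concentrability. Farahmand et al. (2010) propagate errors through $L^2$ norms of densities. These works assume coverage of the task being solved, whereas we derive it from that of another task.

Foster et al. (2022) and Jia et al. (2024) prove strong offline lower bounds using large state spaces and classes that are not closed under the Bellman operator. Our instances are small and tabular. They are variants of the familiar combination lock, analyzed by Le Cam's two-point method. The form of Theorem 1 was suggested by Carleman's resolvent inequality for Hilbert–Schmidt operators, although our proof does not use it.

## 7. Conclusions

We determined the price of removing the target's concentrability from the analysis of importance weighted transfer. Under ordinary coverage of the source, every fixed moment of the weights leaves only a logarithmic rate. Under uniform coverage, the second moment is the weakest moment that gives a polynomial rate, and its size determines the exponent of the horizon.

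Some questions remain open. When $CD$ is a positive integer, Theorem 3 and Theorem 4, applied with a smaller $D$, only place the horizon exponent between $CD+1$ and $CD+2$. We have not matched the dependence on $d$, or optimized the rate in $N$ under uniform coverage with $\alpha>2$. Finally, our policy guarantee concerns the non-stationary policy of Section 2 and not the last greedy policy.

## A. Proofs for Section 3

### Proof of Theorem 1

Let $\beta(x)^2=C\,\mathbb E[(w-1)^2\mid x]$, so that $\|\beta\|^2\le CD$. Let $h\ge0$ with $\|h\|\le1$. Writing $w=1+(w-1)$, and using Cauchy–Schwarz and uniform coverage, we get
$$P^\pi h\le P_S^\pi h+\sqrt{\mathbb E[(w-1)^2\mid x]}\,\sqrt{P_S^\pi(h^2)}\le C+\beta.\tag{2}$$

We cut $\beta$ into horizontal layers. Let $T_0=0$. For $i=1,\dots,j$, let $T_i\in[T_{i-1},\infty]$ be the largest value for which
$$\beta_i=\min(\beta,T_i)-\min(\beta,T_{i-1})$$
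has norm at most one. Let $\beta_*=\beta-\min(\beta,T_j)$.

If $T_j=\infty$, then $\beta_*=0$. Otherwise, by continuity, all $j$ layers have norm exactly one. The layers are nonnegative, so $\beta^2\ge\sum_i\beta_i^2+\beta_*^2$. In both cases,
$$\|\beta_*\|\le\sqrt{CD-j}<1 .$$

Let $G_i(t)$ be the supremum of $\nu_t(h)$ over all policy sequences and all $h$ with $0\le h\le T_i$ and $\|h\|\le1$. Since $\rho\le C\mu$, we have $G_i(0)\le C$. For such an $h$ we have $P^\pi h\le T_i$, because $P^\pi$ is a Markov kernel. Together with (2), this gives
$$P^\pi h\le C+\min(\beta,T_i)=C+\beta_1+\dots+\beta_i .$$
Each $\beta_l$ is admissible in the definition of $G_l$. Therefore
$$G_i(t+1)\le C+\sum_{l=1}^iG_l(t).$$
The identity $\sum_{l=0}^i\binom{t+l}{l}=\binom{t+1+i}{i}$ and induction on $t$ give $G_i(t)\le C\binom{t+i}{i}$.

Now let $G(t)$ be the same supremum with no upper bound on $h$. By (2),
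$$G(t+1)\le C+\sum_{l=1}^jG_l(t)+\|\beta_*\|\,G(t)\le C\binom{t+1+j}{j}+\sqrt{CD-j}\;G(t).$$
Since $G(0)\le C$ and the binomial coefficient is nondecreasing in $t$, the first claim follows by induction.

For $\alpha>2$, Jensen's inequality gives $\mu(\beta^\alpha)\le C^{\alpha/2}D$. Hence $\|(\beta-T)_+\|^2\le C^{\alpha/2}D\,T^{2-\alpha}\le1/4$ for some $T=O(1)$. Then (2) gives $G(t+1)\le C+T+G(t)/2$, and so $G(t)\le2(C+T)$. ∎

### Proof of (1)

The linear cases are immediate. In (S3), $g(u)\le\log u$ for $u\ge2$, which gives $\tau(y)\le\log^*y+O(1)$. Conversely, if $u\ge v/2$ and $v\ge16$, then $g(u)\ge\log(v/4)\ge\frac12\log v>1$. So the iterates of $g$ stay above half the iterated logarithms until the latter fall below 16. This gives $\tau(y)\ge\log^*y-O(1)$. ∎

### Proof of Theorem 2

*One step.* We first show that there is a constant $B\ge1$, with $B=O(1)$, such that for every policy $\pi$, every $\lambda\in(0,1]$, every real $u$ and every set $E$ with $\mu(E)\le e^{-u}$,
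$$\mu\{P^\pi\mathbf 1_E>\lambda\}\le B\lambda^{-2}e^{-g(u)}.\tag{3}$$
This is trivial for $u\le0$, so let $u>0$. In (S1) and (S2) we have $\mathbb E w^\alpha\le(1+D^{1/\alpha})^\alpha$.

- In (S1), Hölder's inequality gives $\mu(P^\pi\mathbf 1_E)\le(\mathbb Ew^\alpha)^{1/\alpha}(Ce^{-u})^{1-1/\alpha}$.
- In (S2), Hölder's inequality at each $x$ gives $(P^\pi\mathbf 1_E)^\alpha\le\mathbb E[w^\alpha\mid x]\,(Ce^{-u})^{\alpha-1}$.
- In (S3), we have $w\le T+w\log_+w/\log T$ for $T>1$, and $\mathbb E[w\log_+w]\le D+1$. Taking $T=e^{1+u/2}$ gives $\mu(P^\pi\mathbf 1_E)\le(eC+D+1)/(1+u/2)$.

In each case, (3) follows from Markov's inequality.

*Iteration.* Write $\tau=\tau(y)$, fix $t<\tau$, and let $\lambda_l=4^{l-\tau}$. Set $h_0=h$ and $h_{l+1}=P^{\pi_{t-l}}h_l$, so that $\nu_t(h)=\rho(h_t)$. Define
$$E_0=\{h>\lambda_0\},\qquad E_{l+1}=\{P^{\pi_{t-l}}\mathbf 1_{E_l}>\lambda_{l+1}\}.$$
By induction, $h_l\le\lambda_0+\dots+\lambda_l+\mathbf 1_{E_l}$. Hence
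$$\nu_t(h)\le\tfrac43\lambda_t+C\mu(E_t).\tag{4}$$

Chebyshev's inequality and (3) give $\mu(E_l)\le e^{-u_l}$, where
$$u_0=\log y-2\log(1/\lambda_0),\qquad u_{l+1}=g(u_l)-\log B-2\log(1/\lambda_{l+1}).$$
Let $v_l=g^{(l)}(\log y)$ and $k=\tau-t\ge1$. Since $g$ is nondecreasing and $r$-Lipschitz, and $2\log4<3$,
$$v_t-u_t\le\sum_{i\ge0}r^i\big(\log B+3(k+i)\big)=O(k).$$
On the other hand, $v_{\tau-1}>1$ and $g(v)\le rv$ for $v\ge0$, so $v_t>r^{1-k}$. Thus
$$\mu(E_t)\le\exp\big(O(k)-r^{1-k}\big)\lesssim4^{-k}.$$
Substituting into (4) completes the proof. ∎

## B. Proof of Theorem 3

Let $\epsilon_k=L^*Q_k-Q_{k+1}$. Note that $|\epsilon_k|\le H$.

**Lemma 1.** *There is a random variable $\xi$ such that $\|\epsilon_k\|^2\le H^2\xi$ for all $k$ and, for every $T\in[1,\infty]$,*
$$\mathbb E\xi\lesssim\sqrt{\mathbb E[\min(w,T)^2]}\,\sqrt{d/N}+\mathbb E(w-T)_+ .$$

*Proof.* For $f,f'\in\mathcal F$, let
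$$\ell_{f,f'}(x,s')=H^{-2}\big(f(x)-R(x)-\gamma\max_af'(s',a)\big)^2\in[0,1].$$
Let $\widehat{\mathbb E}$ be the sample mean, and set $\xi=2\sup_{f,f'}|(\widehat{\mathbb E}-\mathbb E)[w\ell_{f,f'}]|$.

The weights are exact, so $\mathbb E[w\ell_{f,f'}]$ equals $H^{-2}\|f-L^*f'\|^2$ plus a term that does not depend on $f$. Comparing the empirical minimizer $Q_{k+1}$ with $L^*Q_k\in\mathcal F$ gives $\|\epsilon_k\|^2\le H^2\xi$.

Split $w=\min(w,T)+(w-T)_+$. The second part contributes at most $4\,\mathbb E(w-T)_+$ to $\mathbb E\xi$. For the first part we use Theorem 2.14.1 of van der Vaart & Wellner (1996). It states that a class $\mathcal G$ with envelope $F$ satisfies
$$\mathbb E\sup_{\phi\in\mathcal G}|(\widehat{\mathbb E}-\mathbb E)\phi|\le c\sqrt{\frac{\mathbb EF^2}{N}}\ \sup_\nu\int_0^1\sqrt{1+\log\mathcal N\big(\epsilon\|F\|_{L^2(\nu)},\mathcal G,L^2(\nu)\big)}\,d\epsilon ,$$
where $c$ is universal, $\mathcal N$ is the covering number, and $\nu$ ranges over finitely supported probability measures.

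Take $F=\min(w,T)$ and $\mathcal G=\{F\ell_{f,f'}\}$. The covering number above is at most that of $\{\ell_{f,f'}\}$ at scale $\epsilon$, under the probability measure proportional to $F^2\nu$. Since
$$|\ell_{f,f'}-\ell_{\tilde f,\tilde f'}|\le\frac2H\Big(|f-\tilde f|(x)+\max_a|f'-\tilde f'|(s',a)\Big),$$
this number is at most $(4e\sqrt{|\mathcal A|}/\epsilon)^{2d}$. As $|\mathcal A|\le C$, the integral is $O(\sqrt d)$. ∎

**Lemma 2.** *For every $m\le K$, the error of IWFQI is at most*
$$2H\gamma^m+2\sum_{t<m}\gamma^t\sup\nu_t(|\epsilon_{K-1-t}|),$$
*where each supremum is over policy sequences.*

*Proof.* If $\pi$ is greedy for $|Q^*-Q_k|$, then
$$|Q^*-Q_{k+1}|\le|\epsilon_k|+\gamma P^\pi|Q^*-Q_k|.$$
Let $W_k$ be the action-value function of the policy that plays $\pi_{k-1},\dots,\pi_0$ at times $1,\dots,k$, and the fixed policy afterwards. Then $W_{k+1}=R+\gamma P^{\pi_k}W_k$, so
$$|Q_{k+1}-W_{k+1}|\le|\epsilon_k|+\gamma P^{\pi_k}|Q_k-W_k|.$$
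Unroll both inequalities $m$ times, bound the remaining differences by $H$, and integrate against $\rho$. The first bounds the error of $Q_K$, and their sum bounds the error of the policy. ∎

*Parts 1 and 2.* Lemma 1 with $T=\infty$ gives $\mathbb E\sqrt\xi\lesssim(d/N)^{1/4}$. In the critical regime, Theorem 1 gives $\nu_t(|\epsilon_k|)\lesssim\binom{t+j}{j}H\sqrt\xi$. Part 1 follows from Lemma 2 with $m=K$ and the identity
$$\sum_{t\ge0}\gamma^t\binom{t+j}{j}=H^{j+1}.$$
Part 2 follows in the same way from the second claim of Theorem 1.

*Part 3.* Let $n=N/d\ge3$, and apply Lemma 1 with $T=n^{1/4}$. We have $\mathbb E(w-T)_+\lesssim T^{1-\alpha}$ in (S1) and (S2), and $\mathbb E(w-T)_+\lesssim1/\log T$ in (S3). Thus $\mathbb E\xi\lesssim y^{-2}$, where
$$y=n^{\min(1,\alpha-1)/8}\ \text{ in (S1) and (S2)},\qquad y=\sqrt{\log n}\ \text{ in (S3)}.$$
By (1), $\tau:=\tau(y)\ge\tau(n)-O(1)$.

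On the event $\xi\le1/y$, apply Theorem 2 to each $|\epsilon_k|/H$, and Lemma 2 with $m=\min(K,\tau)$. Since $4\gamma\ge2$, the error is at most
$$2H\gamma^K+2H\gamma^\tau+O(H)\sum_{t<\tau}\gamma^t4^{t-\tau}=2H\gamma^K+O(H\gamma^\tau).$$
The complementary event has probability $O(1/y)$, and the error never exceeds $H$. If $\tau\ge1$, then $\log y>r^{1-\tau}$. Hence in all cases $1/y\lesssim2^{-\tau}\le\gamma^\tau$. Finally, $\gamma^\tau\lesssim\gamma^{\tau(n)}$ because $\gamma\ge1/2$. ∎

## C. Proofs of the Lower Bounds

### C.1. A common construction

Fix $n\ge0$, a number $p\in(0,1]$, and numbers $q_0,\dots,q_n\in(0,1]$ with $\sum_iq_i\le2$. The actions are $1$ and $2$. The states are
$$\mathsf{start},\ \mathsf{fork},\ \mathsf{end}_0,\ \mathsf{end}_1,\ \mathsf{sink},\ z_0,\dots,z_n .$$
The reward is one at $\mathsf{end}_1$ and zero elsewhere.

For each action $a$, let $\mu(z_i,a)=q_i/C$, and let $\mu(s,a)=1/C$ for the first four states. The remaining mass is split equally between the two actions at $\mathsf{sink}$. Each receives at least $1/C$, since $C\ge14$. Let $\rho$ be the point mass at $(\mathsf{start},1)$, so that $\rho\le C\mu$.

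The two problems are indexed by $b\in\{0,1\}$. The source and target differ only at the pairs $(z_i,1)$.

- At $(z_n,1)$, the target moves to $\mathsf{end}_b$. The source moves to $\mathsf{end}_b$ with probability $p$, and to $\mathsf{sink}$ otherwise.
- At $(z_i,1)$ with $i<n$, the transitions are specified below. They do not depend on $b$ and are supported on $\{z_i,z_{i+1},\mathsf{sink}\}$.

The following transitions are shared by both tasks.

- The states $\mathsf{end}_0$, $\mathsf{end}_1$ and $\mathsf{sink}$ are absorbing.
- Each pair $(z_i,2)$ leads to $\mathsf{sink}$, and $\mathsf{start}$ leads to $\mathsf{fork}$.
- Let $V$ be the optimal target value of $z_0$ when $b=1$. At $\mathsf{fork}$, action 1 leads to $z_0$ with probability $q_0$, and action 2 leads to $\mathsf{end}_1$ with probability $q_0V/(2H)$. Otherwise they lead to $\mathsf{sink}$.

At $(z_n,1)$ we set $w=1/p$ on both end states and $w=0$ elsewhere. The weight function is then the same in the two problems. Coverage is uniform provided that the source enters each $z_i$ with probability at most $q_i$ from every pair.

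**Lemma 3.** *If $q_np\le1/N$, every learner has expected error at least $q_0V/32$ on one of the two problems.*

*Proof.* A sample depends on $b$ only if it goes from $(z_n,1)$ to an end state. This has probability $q_np/C$. So the two datasets, and hence the two outputs, can be coupled to agree with probability at least $1/2$.

We have $Q^*(\mathsf{fork},1)=b\gamma q_0V$ and $Q^*(\mathsf{fork},2)=\gamma q_0V/2$. Let $\Delta=\gamma^2q_0V/2$. The two values of $Q^*(\mathsf{start},1)$ differ by $\Delta$. The optimal actions at $\mathsf{fork}$ also differ, and the wrong one costs at least $\Delta$ from $\mathsf{start}$.

Therefore, for either notion of error, the errors of any fixed output on the two problems sum to at least $\Delta$. One of the expected errors is at least $\Delta/4\ge q_0V/32$. ∎

### C.2. Proof of Theorem 4

Let $n=j+1$, and set
$$\sigma=\frac{CD-j}{j+2}\in(0,\tfrac12),\qquad\theta=\min\{1,H^{j+1}N^{-1/4}\}.$$
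Let $a_i=1/H$ for $i<j$, and $a_j=\theta/H$. Define
$$q_0=1,\qquad q_{i+1}=\sigma a_i^2q_i,\qquad p=q_n/\sigma .$$
Then $q_{i+1}\le q_i/8$, so $\sum_iq_i\le2$. Also $p=a_j^2q_j\le1/4$.

At $(z_i,1)$, for $i\le j$, the transition probabilities are as follows.

| | to $z_i$ | to $z_{i+1}$ | to $\mathsf{sink}$ |
|---|---|---|---|
| target | $\gamma$ | $\sigma a_i$ | remainder |
| source | $\gamma q_i$ | $q_{i+1}$ | remainder |

These are valid because $q_{i+1}\le\sigma a_i\le1-\gamma$. Coverage is uniform by the criterion in C.1.

*Variance of the weights.* Let $\chi_i^2=\mathbb E[(w-1)^2\mid x=(z_i,1)]$. For $i\le j$, the target moves to $\mathsf{sink}$ with probability at most $1-\gamma$, and the source does so with at least the same probability as the target. Hence
$$\chi_i^2\le\frac{\gamma}{q_i}+\frac{\sigma^2a_i^2}{q_{i+1}}+(1-\gamma)-1=\frac{\gamma(1-q_i)+\sigma}{q_i}.$$
So $q_0\chi_0^2\le\sigma$, and $q_i\chi_i^2\le1+\sigma$ for $1\le i\le j$. At the last state, $q_n\chi_n^2\le q_n/p=\sigma$. Summing,
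$$C\,\mathbb E(w-1)^2=\sum_{i=0}^nq_i\chi_i^2\le j+(j+2)\sigma=CD .$$
Both problems are therefore in the critical regime.

*Information.* We have $q_n=\sigma^{j+1}\theta^2H^{-2j-2}$. Hence
$$q_np=\sigma^{2j+1}\theta^4H^{-4j-4}\le1/N .$$

*Value.* When $b=1$, the optimal state values satisfy $V^*(z_n)=\gamma H$ and
$$V^*(z_i)=\frac{\gamma\sigma a_i}{1-\gamma^2}\,V^*(z_{i+1})\ge\frac\sigma3\,Ha_i\,V^*(z_{i+1}).$$
Thus $V\ge\frac12(\sigma/3)^{j+1}\theta H$. Since $\theta H=\min\{H,H^{j+2}N^{-1/4}\}$, Lemma 3 completes the proof. ∎

### C.3. Proof of Theorem 5

Let $n=\tau(N)$ and $D'=\min(D,1)$. Define, backwards from $u_{n+1}=\log N$,
$$u_i=g(u_{i+1})+(i+1)\log2+\log(1/D'),\qquad i=n,\dots,0,$$
and let $q_i=e^{-u_i}$ for $0\le i\le n+1$. Equivalently,
$$q_i\,e^{g(u_{i+1})}=D'2^{-i-1},\qquad 0\le i\le n.\tag{5}$$
In particular, $\sum_{i\le n}q_i\le1$.

For $0\le i\le n$, let $p_i=q_{i+1}^{1/\alpha}$ in (S1), and let $p_i=q_{i+1}$ in (S2) and (S3). At $(z_i,1)$ with $i<n$, the target moves to $z_{i+1}$. The source does so with probability $p_i$, and moves to $\mathsf{sink}$ otherwise. Take $p=p_n$.

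In every regime, (5) gives
$$q_ip_i\le2^{-i-1}q_{i+1}.\tag{6}$$
In (S1), this uses $e^{-g(u_{i+1})}=q_{i+1}^{1-1/\alpha}$.

*Coverage.* In (S2) and (S3), coverage is uniform by the criterion in C.1. In (S1), start the source from $\mu$ and use any policies. The probability of being at $z_i$ is initially $2q_i/C\le q_i$. It remains at most $q_i$ at all times. For $i=0$ this holds because $z_0$ is entered with probability at most $q_0$, and for $i\ge1$ it follows by induction from (6). Every other state has $C\mu(s,a)\ge1$. So ordinary coverage holds.

The one-step coefficient of the source, mentioned in Section 5, is also bounded by (6):
$$C_{\rm AE}^2=\mathbb E_{x\sim\mu}\max_{s',a'}\frac{P_S(s'|x)}{\mu(s',a')}\le C+\sum_{i<n}\frac{q_ip_i}{q_{i+1}}\le C+1 .$$

*Moments of the weights.* At $(z_i,1)$, the weight is $1/p_i$ with probability $p_i$, and zero otherwise. In (S1) and (S2),
$$\mathbb E[|w-1|^\alpha\mid x]\le2p_i^{1-\alpha}=2e^{g(u_{i+1})}.$$
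In (S3),
$$\mathbb E[w\log w\mid x]=u_{i+1}\le2e^{g(u_{i+1})}.$$
All other pairs have $w=1$. By (5), the average over $\mu$ is at most $(2/C)\sum_iD'2^{-i-1}\le D$. Both problems are therefore in the required regime.

*Information and value.* By (6), $q_np\le q_{n+1}=1/N$. Since $g$ is nondecreasing and $r$-Lipschitz, and $g^{(n+1)}(\log N)\le1$,
$$u_0\le1+\sum_{i\ge0}r^i\big((i+1)\log2+\log(1/D')\big)=O(1).$$
Thus $q_0\gtrsim1$. Finally, $V=\gamma^{n+1}H$, and Lemma 3 gives an expected error $\gtrsim H\gamma^{\tau(N)}$. ∎
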